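\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\EK}{\mathsf{K}}
\newcommand{\diag}{\operatorname{diag}}

\title{On the slowest decay of the singular values\\ of real positive definite Hankel matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beckermann and Townsend used displacement structure to show that the $k$th singular value of a real $n\times n$ positive definite Hankel matrix $H_n$ is at most $C\rho^{-k/\log n}\|H_n\|_2$. We determine the largest possible value of $\sigma_k(H_n)/\|H_n\|_2$ up to an absolute constant factor, for all $1\le k\le n$. It is $\exp(-n\Phi(k^*/n))$, where $k^*\in\{k-1,k\}$ is fixed by parity and $\Phi$ is given by complete elliptic integrals. One explicit matrix attains this order for every $k$. It follows that the largest $\epsilon$-rank is asymptotic to $(4/\pi^2)L\log(n/L)$ when $L=\log(1/\epsilon)\to\infty$ and $L/n\to0$. Corresponding bounds hold for real Vandermonde matrices and for block Krylov matrices with Hermitian argument. The proof refines the general Zolotarev bound for matrices with displacement structure, and evaluates a discrete Zolotarev number up to absolute constants.
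\end{abstract}

\section{Introduction}
A large real positive definite Hankel matrix is always close to a matrix of low rank. Fast polynomial transforms~\cite{TWO} and sublinear time approximation algorithms~\cite{KMS} rely on this fact, and their cost depends on how quickly the singular values are guaranteed to decay. In this paper we find the best such guarantee, up to an absolute constant factor.

The known guarantee comes from displacement structure. Suppose that
\begin{equation}\label{eq:syl}
AX-XB=MN^*,
\end{equation}
where $M$ and $N$ have $\nu$ columns. If $A$ and $B$ are normal with spectra in disjoint sets $E$ and $F$, then Beckermann and Townsend~\cite[Theorem~2.1]{BT} proved that
\begin{equation}\label{eq:BT}
\sigma_{j+\nu k}(X)\le Z_k(E,F)\,\sigma_j(X),\qquad
Z_k(E,F)=\inf_{r\in\mathcal R_{k,k}}\frac{\sup_{E}|r|}{\inf_{F}|r|}.
\end{equation}
Here $\mathcal R_{k,k}$ consists of the rational functions of degree at most $k$, and $Z_k(E,F)$ is called a Zolotarev number. For a real $n\times n$ positive definite Hankel matrix they deduced~\cite[Sec.~5.2]{BT}
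\begin{equation}\label{eq:BTH}
\sigma_{j+2k}(H_n)\le16\exp\left(-\frac{\pi^2(2k-2)}{4\log(8\lfloor n/2\rfloor/\pi)}\right)\sigma_j(H_n).
\end{equation}

To state the sharp bound, let $\EK(s)=\int_0^1((1-y^2)(1-s^2y^2))^{-1/2}dy$ and write $s'=\sqrt{1-s^2}$. Define $\Phi$ on $[0,1]$ by
\begin{equation}\label{eq:Phi}
t(\kappa)=\frac4{\pi^2}\int_0^\kappa\EK(s')\,ds,\qquad
\Phi(t(\kappa))=\frac2\pi\int_0^\kappa\EK(s)\,ds,\qquad0\le\kappa\le1.
\end{equation}
Two classical integrals give $t(1)=1$ and $\Phi(1)=4G/\pi\approx1.166$, where $G$ is Catalan's constant. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Our main result (see Theorem~\ref{thm:Hankel}) is that
\begin{equation}\label{eq:main}
\sup_{H_n}\frac{\sigma_k(H_n)}{\|H_n\|_2}\asymp e^{-n\Phi(k^*/n)},\qquad
k^*=\begin{cases}k,&n-k\text{ odd},\\k-1,&n-k\text{ even},\end{cases}
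\end{equation}
for all $1\le k\le n$, where the supremum is over the real $n\times n$ positive definite Hankel matrices. Since $\Phi(t)\sim\pi^2t/(4\log(1/t))$ as $t\to0$, the term $\log n$ in~\eqref{eq:BTH} is in effect replaced by $\log(n/k)$. When $k$ is proportional to $n$, the exponent grows from order $n/\log n$ to order $n$.

For $0<\epsilon<1$, the $\epsilon$-rank of $X$ is the number of singular values larger than $\epsilon\|X\|_2$. Let $R_n(\epsilon)$ be its maximum over the same Hankel matrices, and let $L=\log(1/\epsilon)$. Inequality~\eqref{eq:BTH} gives an upper bound of order $L\log n$. Kapralov, Musco, and Sheth~\cite[Theorem~3]{KMS} proved a lower bound of order $L+\log n$ and asked for one that matches the product. We show that $R_n(\epsilon)\asymp L\log(en/L)$ for $L_0\le L\le n$, where $L_0$ is an absolute constant. Thus, in the spectral norm, the product has the right order if $L_0\le L\le n^{1-\eta}$ for a fixed $\eta>0$, and it is too large if $L=n^{1-o(1)}$. Table~\ref{tab} collects the results.

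\begin{table}[t]
\centering
\begin{tabular}{llll}
Quantity & Size & Range & Ref.\\ \hline
\rule{0pt}{1.2em}Hankel, $\sup\sigma_k/\sigma_1$ & $\asymp e^{-n\Phi(k^*/n)}$ & $1\le k\le n$ & Thm.~\ref{thm:Hankel}\\[3pt]
Krylov, Herm.\ arg., $\sup\sigma_k/\sigma_1$ & $\asymp e^{-n\Phi(k^*/n)/2}$ & $1\le k\le n$ & Sec.~\ref{sec:Hankel}\\[3pt]
Hankel, $R_n(\epsilon)$ & $\sim\frac4{\pi^2}L\log(n/L)$ & $L\to\infty$, $L/n\to0$ & Cor.~\ref{cor:rank}\\[3pt]
$Z_k(\R,\{z:z^n=-1\})$ & $\asymp e^{-n\Phi(k/n)/2}$ & $k<n$, both even & Cor.~\ref{cor:Z}\\[3pt] \hline
\end{tabular}
\caption{The two-sided estimates of this paper. The matrices have $n$ columns, and $L=\log(1/\epsilon)$.}
\label{tab}
\end{table}

The case $k=n$ of~\eqref{eq:main} concerns the least condition number, which Beckermann~\cite{Bec} located to within a factor of order $n$. His growth rate $3.210\ldots$ is $e^{\Phi(1)}$. Later work has extended~\eqref{eq:BT} to high displacement rank~\cite{TW} and to nonnormal coefficients~\cite{CKS}, and has estimated $Z_k(E,F)$ for more general sets~\cite{RTW}. Webb~\cite{Webb} obtained better bounds than~\eqref{eq:BTH} for particular Hankel matrices sampled from analytic kernels. We know of no earlier improvement of the rate in~\eqref{eq:BTH} for the whole class at intermediate $k$.

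Beckermann and Townsend suggested that discrete Zolotarev numbers might give better bounds when $k/n$ tends to a positive limit. They pointed to Beckermann and Gryson~\cite{BG}, who derived $n$th root asymptotics of such numbers from a constrained energy problem of the kind introduced by Rakhmanov~\cite{Rak} and by Dragnev and Saff~\cite{DS}. We follow this suggestion, but~\eqref{eq:main} needs three more ingredients. The error in the exponent must be $\mathcal O(1)$ uniformly in $k$ and $n$, instead of $o(n)$. The singular values themselves must be bounded from below. Finally, \eqref{eq:BT} must be refined, because even with the discrete Zolotarev number it loses an unbounded factor as $k/n\to1$.

Section~\ref{sec:general} gives the refinement of~\eqref{eq:BT}. In Section~\ref{sec:Zol} we solve the constrained problem and construct nearly extremal rational functions. Section~\ref{sec:Cauchy} bounds the singular values of one Cauchy matrix from below. Section~\ref{sec:Hankel} combines these results, and Appendix~\ref{app} proves the discretization estimate on which the uniformity rests.

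\section{Displacement structure and weighted Zolotarev numbers}\label{sec:general}
We set $\sigma_j(X)=0$ when $j$ exceeds the rank of $X$. For $r=p/q$ in lowest terms, $r(B)^{-1}$ stands for $q(B)p(B)^{-1}$. This allows $r$ to have poles in the spectrum $\sigma(B)$. The following statement is contained in the proof of~\cite[Theorem~2.1]{BT}, and it implies~\eqref{eq:BT} for matrices of any shape.

\begin{lemma}\label{lem:ADI}
Suppose that~\eqref{eq:syl} holds and that $r\in\mathcal R_{k,k}$ has no pole in $\sigma(A)$ and no zero in $\sigma(B)$. Then $\sigma_{j+\nu k}(X)\le\sigma_j(r(A)Xr(B)^{-1})$ for $j\ge1$.
\end{lemma}
\begin{proof}
There are polynomials $c_i$ with $q(x)p(y)-p(x)q(y)=(x-y)\sum_{i=0}^{k-1}x^ic_i(y)$. Hence
\[
X-r(A)Xr(B)^{-1}=q(A)^{-1}\Big(\sum_{i=0}^{k-1}A^iMN^*c_i(B)\Big)p(B)^{-1},
\]
and this matrix has rank at most $\nu k$.
\end{proof}

The number $Z_k(E,F)$ ignores the generator $N$, although $N$ is often the same for a whole class of matrices. To use it, let $E\subset\C$ be disjoint from $\sigma(B)$ and put $P(x)=N^*(xI-B)^{-1}$. For a vector $y$ define
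\begin{equation}\label{eq:gauge}
[y]=\inf\left\{\|W\|_F:\ P(x)yy^*P(x)^*\preceq P(x)WW^*P(x)^*\text{ for all }x\in E\right\}.
\end{equation}
The matrix $W$ may have any number of columns, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the positive semidefinite order. The choice $W=y$ shows that $[y]\le\|y\|_2$. We define the \emph{weighted Zolotarev number}
\[
\widehat Z_k(E;B,N)=\inf_r\Big(\sup_E|r|\cdot\sup_{\|y\|_2=1}\big[r(B)^{-1}y\big]\Big),
\]
where $r\in\mathcal R_{k,k}$ is bounded on $E$ and has no zero in $\sigma(B)$.

\begin{theorem}\label{thm:general}
Let $X$ satisfy~\eqref{eq:syl}, where $A$ is normal, $\sigma(A)\subseteq E$, and $E\cap\sigma(B)=\emptyset$. Then
\[
\sigma_{1+\nu k}(X)\le\widehat Z_k(E;B,N)\,\|X\|_2,\qquad k\ge0.
\]
If $B$ is also normal and $\sigma(B)\subseteq F$, then $\widehat Z_k(E;B,N)\le Z_k(E,F)$.
\end{theorem}
\begin{proof}
After a unitary transformation we may assume that $A=\diag(x_i)$. By~\eqref{eq:syl}, the $i$th row of $X$ is $M_iP(x_i)$, where $M_i$ is the $i$th row of $M$. If $W$ is admissible in~\eqref{eq:gauge}, then
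\[
\|Xy\|_2^2=\sum_i|M_iP(x_i)y|^2\le\sum_i\|M_iP(x_i)W\|_2^2=\|XW\|_F^2\le\|X\|_2^2\|W\|_F^2.
\]
Thus $\|Xy\|_2\le\|X\|_2[y]$ for all $y$. Since $\|r(A)\|_2\le\sup_E|r|$, the first claim follows from Lemma~\ref{lem:ADI}. For normal $B$ we have $[r(B)^{-1}y]\le\|r(B)^{-1}y\|_2\le\|y\|_2/\inf_F|r|$, which gives the second.
\end{proof}

The Cauchy--Zolotarev numbers of Webb~\cite{Webb} also replace the uniform norms in~\eqref{eq:BT} by an operator norm. They depend on measures on both sets, whereas $\widehat Z_k$ gives a relative bound that holds for all admissible $A$ and $M$ at once.

\section{Discrete Zolotarev numbers}\label{sec:Zol}
In this section and the next, $n=2m$ is even and
\[
\theta_a=\frac{(a-\frac12)\pi}m,\qquad u_a=\tan\frac{\theta_a}2,\qquad1\le a\le m.
\]
The points $e^{\pm\ii\theta_a}$ form the set $\Omega_n=\{z:z^n=-1\}$. The bound~\eqref{eq:BTH} comes from enclosing $\Omega_n$ in two arcs. We bound $Z_k(\R,\Omega_n)$ itself, starting with some properties of $\Phi$.

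The Gr\"otzsch ring function $\mu(s)=\frac\pi2\EK(s')/\EK(s)$ is decreasing on $(0,1)$. It satisfies $\mu(s)\mu(s')=\pi^2/4$ and, by~\cite[(19.9.5)]{NIST},
\begin{equation}\label{eq:mu}
\log\frac1s\le\mu(s)\le\log\frac{2(1+s')}s\le\log\frac4s.
\end{equation}

\begin{lemma}\label{lem:Phi}
The function $\Phi$ is increasing and convex, and the following hold.
\begin{enumerate}
\item[(a)] If $t=t(\kappa)$, then $1-t\le\kappa'^2\le\pi(1-t)$. Moreover, $\Phi'(t)=\mu(\kappa')$ for $0<t<1$.
\item[(b)] For integers $0\le l<m$ and $\delta=\sqrt{1-l/m}$,
\[
\delta\,e^{-2m\Phi(l/m)}\asymp e^{-2m\Phi((l+1/2)/m)}\asymp\delta^{-1}e^{-2m\Phi((l+1)/m)}.
\]
\item[(c)] For $d\ge1$ and $0\le k\le d$, we have $0\le(d+1)\Phi\big(\frac{k+1}{d+1}\big)-d\,\Phi\big(\frac kd\big)\le\Phi(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Differentiating~\eqref{eq:Phi} gives $\Phi'(t)=\mu(\kappa')$, which is positive and increases with $t$. As $\EK(s')$ decreases in $s$, its mean over $[\kappa,1]$ lies between $\EK(0)=\pi/2$ and its mean $\pi^2/4$ over $[0,1]$. Therefore $\frac2\pi(1-\kappa)\le1-t\le1-\kappa$, and (a) follows from $1-\kappa\le\kappa'^2\le2(1-\kappa)$.

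For $t=(l+x)/m$ with $0<x<1$ we have $\delta^2(1-x)\le1-t\le\delta^2$. By (a) and~\eqref{eq:mu},
\[
|\Phi'(t)-\log(1/\delta)|\le\log4+\tfrac12\log\tfrac1{1-x}.
\]
Integration over $0<x<\frac12$ and over $\frac12<x<1$ gives (b). Part (c) follows from monotonicity and convexity, because $\frac{k+1}{d+1}=\frac d{d+1}\cdot\frac kd+\frac1{d+1}$.
\end{proof}

Next we write down the solution of the constrained equilibrium problem. The Green function of the upper half-plane at the points $e^{\ii\theta}$ and $e^{\ii\phi}$ is
\[
g(\theta,\phi)=\log\left|\frac{\sin((\theta+\phi)/2)}{\sin((\theta-\phi)/2)}\right|,\qquad0<\theta,\phi<\pi.
\]
For $0\le\kappa\le1$ let $\alpha=\arcsin\kappa$, $I_\kappa=[\alpha,\pi-\alpha]$, and
\[
\rho_\kappa(\phi)=\frac2\pi\arcsin\Big(\min\Big\{1,\frac\kappa{\sin\phi}\Big\}\Big),\qquad
U_\kappa(\theta)=\frac1\pi\int_0^\pi g(\theta,\phi)\rho_\kappa(\phi)\,d\phi.
\]
Thus $0\le\rho_\kappa\le1$, with $\rho_\kappa=1$ outside $I_\kappa$, and $\rho_1=1$. By Lemma~\ref{lem:Phi}(a), the half-length of $I_\kappa$ satisfies
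\begin{equation}\label{eq:width}
\tfrac\pi2-\alpha\le\tfrac\pi2\kappa'\le3\sqrt{1-t(\kappa)}.
\end{equation}

\begin{lemma}\label{lem:pot}
We have $\frac1\pi\int_0^\pi\rho_\kappa(\phi)\,d\phi=t(\kappa)$ and
\[
U_\kappa(\theta)\le\Phi(t(\kappa))-\frac2{\pi^2}\operatorname{dist}(\theta,I_\kappa)^2,\qquad0<\theta<\pi,
\]
with equality for $\theta\in I_\kappa$.
\end{lemma}
\begin{proof}
We express $\rho_\kappa$ as a superposition of equilibrium densities of arcs, a device due to Buyarov and Rakhmanov~\cite{BR}. Let $x_+^{-1/2}$ equal $x^{-1/2}$ for $x>0$ and $0$ otherwise. Then
\[
\rho_\kappa(\phi)=\frac2\pi\int_0^\kappa(\sin^2\phi-s^2)_+^{-1/2}ds,\qquad
\int_0^\pi(\sin^2\phi-s^2)_+^{-1/2}d\phi=2\EK(s'),
\]
which gives the total mass. It also gives $U_\kappa=\frac2\pi\int_0^\kappa v_s\,ds$, where
\[
v_s(\theta)=\frac1\pi\int_0^\pi g(\theta,\phi)(\sin^2\phi-s^2)_+^{-1/2}d\phi.
\]
By symmetry, assume that $\theta\le\pi/2$. For $0<s<1$ the function $v_s$ is continuous and vanishes at $0$. Since $\partial_\theta g=\sin\phi/(\cos\theta-\cos\phi)$, the classical formula for the Cauchy transform of the arcsine density gives, for $\sin\theta\ne s$,
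\[
\frac{dv_s}{d\theta}=\frac1\pi\,\mathrm{p.v.}\!\int_{-s'}^{s'}\frac{dy}{(\cos\theta-y)\sqrt{s'^2-y^2}}=(s^2-\sin^2\theta)_+^{-1/2}.
\]
Hence $v_s(\theta)=\int_0^\theta(s^2-\sin^2x)_+^{-1/2}dx$, which equals $\EK(s)$ when $\sin\theta\ge s$. This proves the equality on $I_\kappa$. For $\theta<\alpha$ we obtain
\[
U_\kappa(\alpha)-U_\kappa(\theta)=\frac2\pi\int_\theta^\alpha\!\int_{\sin x}^\kappa\frac{ds\,dx}{\sqrt{s^2-\sin^2x}}
\ge\frac2\pi\int_\theta^\alpha\sqrt{\sin^2\alpha-\sin^2x}\,dx,
\]
where we inserted a factor $s\le1$ into the inner integral. Finally,
\[
\sin^2\alpha-\sin^2x=\sin(\alpha-x)\sin(\alpha+x)\ge\sin^2(\alpha-x)\ge\tfrac4{\pi^2}(\alpha-x)^2,
\]
and integration completes the proof.
\end{proof}

We now pass from densities to rational functions. By a \emph{Blaschke product of degree $l$} we mean a function
\[
\beta(u)=\prod_{i=1}^l\frac{u-\tan(\phi_i/2)}{u+\tan(\phi_i/2)},\qquad0<\phi_i<\pi.
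\]
It is real on $\R$, unimodular on $\ii\R$, and satisfies $\beta(-u)=1/\beta(u)$. Moreover, $|\beta(\tan(\theta/2))|=\exp(-\sum_ig(\theta,\phi_i))$.

\begin{lemma}\label{lem:Blaschke}
Let $0\le l\le m$ be an integer and $t(\kappa)=l/m$. There are Blaschke products $\beta$ of degree $l$ and $\tilde\beta$ of degree $m-l$ such that, for $1\le a\le m$,
\begin{enumerate}
\item[(a)] $\beta(u_a)=0$ if $\theta_a\notin I_\kappa$, and $|\beta(u_a)|\lesssim e^{-m\Phi(l/m)}$ if $\theta_a\in I_\kappa$;
\item[(b)] $|\tilde\beta(u_a)|\lesssim\exp(mU_\kappa(\theta_a)-mU_1(\theta_a))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each assertion is trivial when the degree in question is zero. Otherwise, note that the measures $\frac m\pi\rho_\kappa\,d\phi$ and $\frac m\pi(1-\rho_\kappa)\,d\phi$ have masses $l$ and $m-l$. For each of them, let $\phi_i$ be the point where the distribution function equals $i-\frac12$. This defines $\beta$ and $\tilde\beta$, respectively. If $\theta_a<\alpha$, then the first distribution function equals $a-\frac12$ at $\theta_a$, so $\beta(u_a)=0$. By symmetry the same holds if $\theta_a>\pi-\alpha$.

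Put $\xi=\log\tan(\phi/2)$ and $\eta=\log\tan(\theta/2)$. Then $g(\theta,\phi)=\log\coth(|\eta-\xi|/2)$ and $d\phi/d\xi=\sin\phi=1/\cosh\xi$. In the variable $\xi$ the first measure has density $hw_0$, where
\[
w_0(\xi)=\frac m\pi\min\Big\{\kappa,\frac1{\cosh\xi}\Big\},\qquad
h(\xi)=\frac{2\arcsin x}{\pi x},\quad x=\min\{1,\kappa\cosh\xi\}.
\]
Here $w_0$ is log-concave. The function $h$ is continuous, takes values in $[2/\pi,1]$, and is monotone on each half-line, so its total variation is less than $1$. The second measure has density $2m\arccos(\kappa\cosh\xi)/(\pi^2\cosh\xi)$ on the interval where $\kappa\cosh\xi<1$. This density is log-concave, because $\arccos$ is concave and decreasing on $[0,1]$.

Lemma~\ref{lem:disc} therefore applies to both measures. It gives
\[
|\beta(u_a)|\lesssim e^{-mU_\kappa(\theta_a)},\qquad|\tilde\beta(u_a)|\lesssim e^{-m(U_1(\theta_a)-U_\kappa(\theta_a))},
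\]
and Lemma~\ref{lem:pot} identifies $U_\kappa$ on $I_\kappa$.
\end{proof}

\begin{theorem}\label{thm:Z}
Let $n=2m$, $0\le l<m$, and $t(\kappa)=l/m$. There is an $r\in\mathcal R_{2l,2l}$ such that $|r|\le1$ on $\R$, $|1/r|\lesssim e^{-m\Phi(l/m)}$ on $\Omega_n$, and $1/r$ vanishes at $e^{\pm\ii\theta_a}$ whenever $\theta_a\notin I_\kappa$. In particular,
\[
Z_{2l}(\R,\Omega_n)\lesssim e^{-m\Phi(l/m)}.
\]
\end{theorem}
\begin{proof}
We use the transplantation of~\cite[Sec.~5.1]{BT}. The map $\tau(z)=-\ii(z-1)/(z+1)$ sends $\R$ into $\ii\R\cup\{\infty\}$ and $e^{\pm\ii\theta_a}$ to $\pm u_a$. With $\beta$ from Lemma~\ref{lem:Blaschke}, let
\[
r(z)=\frac12\Big(\beta(\tau(z))+\frac1{\beta(\tau(z))}\Big).
\]
Then $|r|\le1$ on $\R$, and $|1/r(e^{\pm\ii\theta_a})|=2|\beta(u_a)|/(1+\beta(u_a)^2)\le2|\beta(u_a)|$.
\end{proof}

Our implied constants are computable but large. A cruder choice of $\beta$ retains the small constant of~\cite{BT}. Let $i\ge0$ satisfy $4i+2<n$. By~\cite[Sec.~3]{BT}, there is a rational function of degree $l$, with the three symmetry properties of a Blaschke product, whose modulus on $[u_{i+1},1/u_{i+1}]$ is at most $2\exp(-\pi^2l/(4\log(2/u_{i+1})))$. Multiply it by the $2i$ Blaschke factors that vanish at the remaining $u_a$. Since $u_{i+1}\ge(2i+1)\pi/(2n)$, the proof above gives
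\[
Z_{4i+2l}(\R,\Omega_n)\le4\exp\left(-\frac{\pi^2l}{4\log(4n/((2i+1)\pi))}\right).
\]
The case $i=0$ is the estimate behind~\eqref{eq:BTH}.

\section{The singular values of a trigonometric Cauchy matrix}\label{sec:Cauchy}
All our lower bounds come from the $m\times m$ matrix $T$ with entries
\[
T_{ab}=\frac1{m\sin((\theta_a+\theta_b)/2)}=\frac{\sec(\theta_a/2)\sec(\theta_b/2)}{m(u_a+u_b)}.
\]
It is a scaled symmetric Cauchy matrix with distinct positive nodes, and so it is positive definite. With $s=a+b-1$ we have $0<T_{ab}\le1/s+1/(2m-s)$. Hilbert's inequality therefore gives $\|T\|_2\le2\pi$.

To bound a singular value of $T$ from below, we bound a singular value of the inverse from above. This uses the complementary density $1-\rho_\kappa$, in the spirit of the duality for constrained energy problems in~\cite{DS}. We first describe the inverse.

\begin{lemma}\label{lem:inv}
We have $T^{-1}=DTD$, where $D=\diag(d_a)$ is real and $|d_a|\lesssim e^{mU_1(\theta_a)}$.
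\end{lemma}
\begin{proof}
By Cauchy's formula, the inverse of $[1/(u_a+u_b)]$ is $[c_ac_b/(u_a+u_b)]$, where $c_a=2u_a\prod_{b\ne a}(u_a+u_b)/(u_a-u_b)$. Hence $T^{-1}=DTD$ with $d_a=mc_a\cos^2(\theta_a/2)$, and
\[
\log|d_a|=\log m+\sum_{b}\lambda(\theta_a+\theta_b)-\sum_{b\ne a}\lambda(\theta_a-\theta_b),\qquad\lambda(x)=\log|\sin(x/2)|.
\]
Divide $[0,\pi]$ into $m$ equal cells, whose midpoints are the $\theta_b$. Then $mU_1(\theta_a)$ is the sum of the cell means of $\lambda(\theta_a+\phi)-\lambda(\theta_a-\phi)$.

For $b\ne a$, convexity shows that $-\lambda(\theta_a-\theta_b)$ is at most the mean of $-\lambda(\theta_a-\phi)$ over cell $b$. On cell $a$ we have $-\lambda(\theta_a-\phi)\ge\log m$. For the remaining terms we use the midpoint estimate
\begin{equation}\label{eq:mid}
\left|\int_{-1/2}^{1/2}f-f(0)\right|=\left|\int_0^{1/2}(\tfrac12-x)(f'(x)-f'(-x))\,dx\right|\le\tfrac18\operatorname{Var}f',
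\end{equation}
where $\operatorname{Var}$ denotes total variation. The derivative of $\lambda(\theta_a+\phi)$ is monotone on $[0,\pi]$ and has variation $1/\sin\theta_a\le m$. After rescaling the cells, the total error is thus at most $\pi/8$. We conclude that $\log|d_a|\le mU_1(\theta_a)+\pi/8$.
\end{proof}

\begin{theorem}\label{thm:T}
Let $0\le l<m$. Then
\[
\sigma_{l+1}(T)\gtrsim e^{-2m\Phi((l+1/2)/m)}.
\]
Moreover, there is a positive diagonal matrix $\Delta$ such that $\sigma_{l+1}(\Delta T\Delta)\gtrsim e^{-2m\Phi(l/m)}\|\Delta T\Delta\|_2$.
\end{theorem}
\begin{proof}
Let $\delta=\sqrt{1-l/m}$, so that $m\delta^2\ge1$. Put
\[
x_a=\frac{|\theta_a-\pi/2|}\delta,\qquad\Delta_a=e^{-x_a^2/(2\pi^2)},\qquad\Delta=\diag(\Delta_a),\qquad S=\Delta T\Delta.
\]
We first show that $\|S\|_2\lesssim\delta$. Split the indices according to whether $|\theta_a-\pi/2|\le\pi/4$. Since $S$ is positive definite, its norm is at most the sum of the norms of the two diagonal blocks. The central block has trace at most $\sqrt2\,m^{-1}\sum_a\Delta_a^2\lesssim m^{-1}(1+m\delta)\lesssim\delta$. The other block has norm at most $2\pi e^{-1/(16\delta^2)}\lesssim\delta$.

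Now let $t(\kappa)=(l+1)/m$, and take $\tilde\beta$ of degree $m-l-1$ from Lemma~\ref{lem:Blaschke}. By~\eqref{eq:width},
\[
m\operatorname{dist}(\theta_a,I_\kappa)^2\ge\max\{x_a-3,0\}^2\ge\tfrac12x_a^2-9.
\]
Lemmas~\ref{lem:inv}, \ref{lem:Blaschke}(b), and~\ref{lem:pot} then give
\begin{equation}\label{eq:db}
|d_a\tilde\beta(u_a)|\lesssim e^{mU_\kappa(\theta_a)}\lesssim e^{m\Phi((l+1)/m)}\Delta_a^2.
\end{equation}
The matrix $S^{-1}=\Delta^{-1}DTD\Delta^{-1}$ is a scaled Cauchy matrix, so $D_uS^{-1}+S^{-1}D_u$ has rank one for $D_u=\diag(u_a)$. Apply Lemma~\ref{lem:ADI} with $A=D_u$, $B=-D_u$, and $r=\tilde\beta$. Together with~\eqref{eq:db}, this gives
\[
\frac1{\sigma_{l+1}(S)}=\sigma_{m-l}(S^{-1})\le\|\tilde\beta(D_u)S^{-1}\tilde\beta(D_u)\|_2\lesssim e^{2m\Phi((l+1)/m)}\|S\|_2.
\]
Because $\|\Delta\|_2\le1$ and $\|S\|_2\lesssim\delta$, we obtain
\[
\sigma_{l+1}(T)\ge\sigma_{l+1}(S)\gtrsim\delta^{-1}e^{-2m\Phi((l+1)/m)},\qquad
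\frac{\sigma_{l+1}(S)}{\|S\|_2}\gtrsim\delta^{-2}e^{-2m\Phi((l+1)/m)}.
\]
Both claims now follow from Lemma~\ref{lem:Phi}(b).
\end{proof}

\section{Sharp bounds for Krylov, Vandermonde, and Hankel matrices}\label{sec:Hankel}
From here on $n$ may be even or odd, and $k^*$ is defined by~\eqref{eq:main}.

\subsection{Block Krylov and real Vandermonde matrices}
Let $A$ be Hermitian and let $V$ have $\nu$ columns. We call
\[
K_n=\big[\,V\mid AV\mid\cdots\mid A^{n-1}V\,\big]
\]
a block Krylov matrix with Hermitian argument. A real Vandermonde matrix is the case where $A$ is diagonal and $V$ is the vector of ones. Define the $n\times n$ matrix $Q$ by $Qe_i=e_{i+1}$ for $i<n$ and $Qe_n=-e_1$. As in~\cite[Sec.~5.1]{BT},
\begin{equation}\label{eq:Ksyl}
AK_n-K_nB=(I+A^n)VN^*,\qquad B=Q\otimes I_\nu,\quad N=e_n\otimes I_\nu.
\end{equation}
The vectors $f_\omega=n^{-1/2}(1,\bar\omega,\ldots,\bar\omega^{n-1})^T$ with $\omega^n=-1$ form an orthonormal basis, and $Qf_\omega=\omega f_\omega$. They are the coefficient vectors of the polynomials
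\begin{equation}\label{eq:p}
p_\omega(x)=(1,x,\ldots,x^{n-1})f_\omega=\frac{\omega\,(1+x^n)}{\sqrt n\,(\omega-x)}.
\end{equation}
For this equation the weighted Zolotarev number gains a factor over Theorem~\ref{thm:Z}.

\begin{lemma}\label{lem:Zhat}
Let $n=2m$, $0\le l<m$, and $\delta=\sqrt{1-l/m}$. For $B$ and $N$ in~\eqref{eq:Ksyl},
\[
\widehat Z_{2l}(\R;B,N)^2\lesssim\delta\,e^{-2m\Phi(l/m)}\asymp e^{-n\Phi((2l+1)/n)}.
\]
\end{lemma}
\begin{proof}
The second relation is Lemma~\ref{lem:Phi}(b). Take $\kappa$ and $r$ from Theorem~\ref{thm:Z}, and let $\Sigma=\{e^{\pm\ii\theta_a}:\theta_a\in I_\kappa\}$. Then $\|r(B)^{-1}\|_2\lesssim e^{-m\Phi(l/m)}$, and every vector in the range of $r(B)^{-1}$ has the form $y=\sum_{\omega\in\Sigma}f_\omega\otimes y_\omega$ with $y_\omega\in\C^\nu$. It suffices to prove that $[y]^2\lesssim\delta\|y\|_2^2$ for such $y$.

If $\kappa\le\frac12$, then $\delta\gtrsim1$ by Lemma~\ref{lem:Phi}(a), and $[y]\le\|y\|_2$ is enough. Let $\kappa>\frac12$. For $\omega\in\Sigma$ we have $|\operatorname{Re}\omega|\le\sqrt3/2$, so $|x-\omega|^2\ge(1+x^2)/8$ for real $x$. The Cauchy--Schwarz inequality gives $(1+x^n)^2\le(1+x^2)(1+x^{2n-2})$. Hence
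\[
\sum_{\omega\in\Sigma}|p_\omega(x)|^2\le\frac{8|\Sigma|}n\,(1+x^{2n-2}),\qquad x\in\R.
\]
Let $Y$ be the matrix with columns $y_\omega$. Since $(1+x^n)P(x)=(1,x,\ldots,x^{n-1})\otimes I_\nu$, we have $(1+x^n)P(x)y=\sum_{\omega\in\Sigma}p_\omega(x)y_\omega$, and therefore
\[
(1+x^n)^2P(x)yy^*P(x)^*\preceq\frac{8|\Sigma|}n\,(1+x^{2n-2})\,YY^*.
\]
This says that $W=\sqrt{8|\Sigma|/n}\,[\,e_1\otimes Y\mid e_n\otimes Y\,]$ is admissible in~\eqref{eq:gauge}. Thus $[y]^2\le16|\Sigma|\,\|y\|_2^2/n$. Finally, \eqref{eq:width} gives $|\Sigma|\le2(1+6m\delta/\pi)\lesssim n\delta$.
\end{proof}

\begin{theorem}\label{thm:Krylov}
Let $K_n$ be a block Krylov matrix with Hermitian argument and block size $\nu$. Then
\begin{align}
\sigma_{1+\nu(k-1)}(K_n)^2&\lesssim e^{-n\Phi(k^*/n)}\,\|K_n\|_2^2,&&1\le k\le n,\label{eq:K1}\\
\sigma_{j+\nu k}(K_n)^2&\lesssim e^{-n\Phi((k-1)/n)}\,\sigma_j(K_n)^2,&&1\le k<n,\quad j\ge1.\label{eq:Kj}
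\end{align}
\end{theorem}
\begin{proof}
Let $n$ be even. For~\eqref{eq:K1}, write $k^*=2l+1$, so that $2l\le k-1$, and apply Theorem~\ref{thm:general} and Lemma~\ref{lem:Zhat} to~\eqref{eq:Ksyl}. For~\eqref{eq:Kj}, apply~\eqref{eq:BT} and Theorem~\ref{thm:Z} with $l=\lfloor k/2\rfloor$.

Let $n$ be odd. Both bounds are trivial for $k=1$. For $k\ge2$, deleting the last $\nu$ columns gives $\sigma_{i+\nu}(K_n)\le\sigma_i(K_{n-1})\le\sigma_i(K_n)$ for all $i$. We apply the even case to the pair $(n-1,k-1)$. By Lemma~\ref{lem:Phi}(c), this changes each exponent by at most $\Phi(1)$.
\end{proof}

\subsection{Positive definite Hankel matrices}
Every real $n\times n$ positive definite Hankel matrix has a Fiedler factorization $H_n=K_n^*K_n$, where $K_n$ is a square Krylov matrix with real diagonal argument and $\nu=1$; see~\cite[Sec.~5.2]{BT}. Theorem~\ref{thm:Krylov} therefore bounds $\sigma_k(H_n)=\sigma_k(K_n)^2$. For the opposite inequality we use the positive definite moment matrix
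\[
(H_n^\circ)_{ij}=\int_{-\infty}^\infty\frac{x^{i+j-2}}{(1+x^{2\lceil n/2\rceil})^2}\,dx,\qquad1\le i,j\le n.
\]

\begin{theorem}\label{thm:Hankel}
Every real $n\times n$ positive definite Hankel matrix satisfies
\begin{align}
\sigma_k(H_n)&\lesssim e^{-n\Phi(k^*/n)}\,\|H_n\|_2,&&1\le k\le n,\label{eq:H1}\\
\sigma_{j+k}(H_n)&\lesssim e^{-n\Phi((k-1)/n)}\,\sigma_j(H_n),&&j,k\ge1,\quad j+k\le n.\label{eq:Hj}
\end{align}
Conversely, $\sigma_k(H_n^\circ)\gtrsim e^{-n\Phi(k^*/n)}\|H_n^\circ\|_2$ for all $1\le k\le n$.
\end{theorem}
\begin{proof}
Only the converse remains to be proved. Let $n=2m$. By~\eqref{eq:p},
\[
f_\zeta^*H_n^\circ f_\omega=\frac{\omega\bar\zeta}n\int_{-\infty}^\infty\frac{dx}{(x-\omega)(x-\bar\zeta)},\qquad\omega,\zeta\in\Omega_n.
\]
The integral vanishes if $\omega$ and $\zeta$ lie on opposite sides of the real axis. For $\omega=e^{\ii\theta_a}$ and $\zeta=e^{\ii\theta_b}$, the residue theorem gives
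\[
f_\zeta^*H_n^\circ f_\omega=\frac{2\pi\ii}n\,\frac{\omega\bar\zeta}{\omega-\bar\zeta}=\frac\pi2\,e^{\ii(\theta_a-\theta_b)/2}\,T_{ab}.
\]
The block for the lower half-plane is the complex conjugate of this one. After the $f_\omega$ are multiplied by suitable unimodular constants, $H_n^\circ$ is thus represented in this basis by
\begin{equation}\label{eq:split}
\tfrac\pi2\,(T\oplus T).
\end{equation}
Hence $\|H_n^\circ\|_2\le\pi^2$. For $k\in\{2l+1,2l+2\}$ we have $k^*=2l+1$, and Theorem~\ref{thm:T} gives $\sigma_k(H_n^\circ)=\frac\pi2\sigma_{l+1}(T)\gtrsim e^{-n\Phi(k^*/n)}$.

If $n$ is odd, then $H_n^\circ$ is the leading principal submatrix of $H_{n+1}^\circ$. By interlacing, $\|H_n^\circ\|_2\le\pi^2$ and $\sigma_k(H_n^\circ)\ge\sigma_{k+1}(H_{n+1}^\circ)$. The claim follows from the even case and Lemma~\ref{lem:Phi}(c).
\end{proof}

This proves~\eqref{eq:main}. The upper bounds extend to positive semidefinite Hankel matrices by adding a small multiple of $H_n^\circ$ and passing to the limit.

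Let $K_n^\circ$ be a Fiedler factor of $H_n^\circ$. The matrix $K_n^\circ\otimes I_\nu$ shows that~\eqref{eq:K1} is sharp up to an absolute constant for every $\nu$. For $\nu=1$ it is also sharp for real Vandermonde matrices, provided that the number of rows is unrestricted. Indeed, the factorization expresses $H_n^\circ$ as the moment matrix of a measure with $n$ atoms. We may approximate its weights by rational numbers, repeat each node in proportion to its weight, and perturb the nodes slightly to make them distinct.

For $j>1$ we can show that~\eqref{eq:Hj} is sharp only in a restricted range. Extend a positive definite Hankel matrix by one row and column, and let the new diagonal entry tend to infinity. One eigenvalue diverges, and the others tend to those of the original matrix. Starting from $H_d^\circ$ with $d=n-j+1$ and repeating this $j-1$ times gives
\[
\sup_{H_n}\frac{\sigma_{j+k}(H_n)}{\sigma_j(H_n)}\gtrsim e^{-d\,\Phi((k+1)/d)}\ge e^{-n\Phi((k+1)/d)}.
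\]
If $j+k\le n/2$ and $jk\le n$, then $(k+1)/d\le\frac12$ and $(k+1)/d-(k-1)/n\le6/n$. As $\Phi'$ is bounded on $(0,\frac12]$, the bound~\eqref{eq:Hj} is sharp up to a constant in this range. We leave the worst case for larger $j$ open.

We turn to the $\epsilon$-rank. Let $\Psi$ be the inverse of $\Phi$, extended by $\Psi(y)=1$ for $y\ge\Phi(1)$.

\begin{corollary}\label{cor:rank}
There is an absolute constant $c$ such that, for all $n\ge1$ and $L=\log(1/\epsilon)>0$,
\[
\big|R_n(\epsilon)-n\Psi(L/n)\big|\le1+\frac cL\,n\Psi(L/n).
\]
If $L\le n$, then
\[
\frac4{\pi^2}L\log\frac{en}L\le n\Psi(L/n)\le\frac4{\pi^2}L\log\frac{4en}L.
\]
In particular, $R_n(\epsilon)\asymp L\log(en/L)$ for $L_0\le L\le n$ with an absolute constant $L_0$, and $R_n(\epsilon)\sim\frac4{\pi^2}L\log(n/L)$ as $L\to\infty$ and $L/n\to0$.
\end{corollary}
\begin{proof}
Let $\Lambda_k$ be the supremum in~\eqref{eq:main}, so that $R_n(\epsilon)\ge k$ exactly when $\Lambda_k>\epsilon$. By Theorem~\ref{thm:Hankel}, there is an absolute $c>0$ with
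\[
n\Phi((k-1)/n)-c\le\log(1/\Lambda_k)\le n\Phi(k/n)+c.
\]
The function $\Psi$ is concave and $\Psi(0)=0$. Taking $k=R_n(\epsilon)$ gives
\[
R_n(\epsilon)-1\le n\Psi((L+c)/n)\le(1+c/L)\,n\Psi(L/n).
\]
If $R_n(\epsilon)<n$ and $L>c$, taking $k=R_n(\epsilon)+1$ gives
\[
R_n(\epsilon)+1\ge n\Psi((L-c)/n)\ge(1-c/L)\,n\Psi(L/n).
\]
In the other cases the required lower bound is trivial.

Now let $y=\Phi(t(\kappa))$ and $\alpha=\arcsin\kappa$. From $\frac\pi2\le\EK(s)\le\frac\pi{2s'}$ we get $\kappa\le y\le\alpha$. By~\eqref{eq:mu},
\[
\log(1/y)\le\mu(\kappa)\le\log(2\cot(\alpha/2))\le\log(4/y).
\]
Since $\Psi'(y)=1/\mu(\kappa')=4\mu(\kappa)/\pi^2$, integration over $0<y<L/n$ gives the bounds on $\Psi$.
\end{proof}

Finally, we measure what Theorem~\ref{thm:general} gains over~\eqref{eq:BT} for the equation~\eqref{eq:Ksyl}.

\begin{corollary}\label{cor:Z}
For even integers $0\le k<n$,
\[
Z_k(\R,\Omega_n)\asymp Z_{k+1}(\R,\Omega_n)\asymp e^{-n\Phi(k/n)/2},\qquad
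\widehat Z_k(\R;Q,e_n)\asymp\Big(1-\frac kn\Big)^{1/4}Z_k(\R,\Omega_n).
\]
\end{corollary}
\begin{proof}
Write $n=2m$ and $k=2l$, and take $\Delta$ from Theorem~\ref{thm:T}. Let $\widetilde\Delta$ multiply $f_\omega$ by $\Delta_a$ when $\omega=e^{\pm\ii\theta_a}$. It commutes with $Q$, so $X=K_n^\circ\widetilde\Delta$ satisfies~\eqref{eq:syl} with Hermitian $A$, $B=Q$, and $\nu=1$. By~\eqref{eq:split}, $X^*X$ is unitarily similar to two copies of $\frac\pi2\Delta T\Delta$. Hence~\eqref{eq:BT} and Theorem~\ref{thm:T} give
\[
Z_k(\R,\Omega_n)\ge Z_{k+1}(\R,\Omega_n)\ge\sigma_{2l+2}(X)/\|X\|_2\gtrsim e^{-m\Phi(l/m)}.
\]
Theorem~\ref{thm:Z} is the matching upper bound. Next, Theorem~\ref{thm:general} applied to $K_n^\circ$, together with Theorem~\ref{thm:Hankel}, gives $\widehat Z_k(\R;Q,e_n)^2\gtrsim e^{-n\Phi((k+1)/n)}$. By Lemma~\ref{lem:Zhat}, it follows that $\widehat Z_k(\R;Q,e_n)^2\asymp(1-k/n)^{1/2}e^{-n\Phi(k/n)}$.
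\end{proof}

Thus the classical Zolotarev number overestimates the worst Krylov matrix by a factor of order $n^{1/4}$ at $k=n-2$, while the weighted number has the correct order for all even $k<n$.

\appendix
\section{Discretizing a Green potential}\label{app}
Replacing a measure by unit point masses, one for each cell of unit mass, is a standard technique in weighted approximation; see Totik~\cite{Tot}. We need a one-sided estimate with an absolute constant, also for densities that vanish at the ends of their support. Put $\gamma(x)=\log\coth(|x|/2)$.

\begin{lemma}\label{lem:disc}
Let $w=hw_0$ on an open interval, where $w_0$ is positive and log-concave, and $h$ is continuous with $\frac12\le h\le1$ and $\operatorname{Var}h\le1$. Suppose that $\int w=l$ is a positive integer, and let $\xi(y)$, $0<y<l$, be the inverse of the distribution function of $w$. Then, for every $\eta\in\R$,
\[
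\sum_{i=1}^l\gamma\big(\eta-\xi(i-\tfrac12)\big)\ge\int\gamma(\eta-x)\,w(x)\,dx-30.
\]
\end{lemma}
\begin{proof}
Let $\Gamma(y)=\gamma(\eta-\xi(y))$, so that the integral equals $\int_0^l\Gamma$. We must bound from above the sum of the errors $\int_{i-1}^i\Gamma-\Gamma(i-\frac12)$. We may assume that $\eta$ differs from every $\xi(i-\frac12)$, since otherwise the left-hand side is infinite.

We begin by showing that
\begin{equation}\label{eq:slow}
w_0(\xi(\tilde y))\le5\,w_0(\xi(y))\qquad\text{if }\tfrac12\le y\le l-\tfrac12,\quad0<\tilde y<l,\quad|\tilde y-y|\le1.
\end{equation}
As a function of $z=\int^xw_0$, the density $w_0$ is positive and concave, because its derivative $(\log w_0)'(x)$ is nonincreasing. Since $w\le w_0\le2w$, the value of $z$ at $\xi(y)$ is at distance at least $\frac12$ from both ends of its range, and at most $2$ from the value at $\xi(\tilde y)$. Concavity then gives~\eqref{eq:slow}.

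\emph{Every cell has error less than $4$.} Fix a cell $[i-1,i]$, and put $c=i-\frac12$ and $d=|\eta-\xi(c)|$. The function $\gamma$ decreases in $|x|$, and $|\gamma'(x)|=1/\sinh|x|\le1/|x|$. Thus
\[
\Gamma(y)-\Gamma(c)\le\max\Big\{0,\log\frac d{|\eta-\xi(y)|}\Big\}.
\]
Suppose that $y$ lies in the cell and $|\eta-\xi(y)|\le sd$ with $s\le\frac12$. The segment from $\xi(y)$ to $\xi(c)$ has length at least $d/2$, and the integral of $w_0$ over it is at most $1$. By log-concavity, the smaller of the two endpoint values of $w_0$ is at most $2/d$. With~\eqref{eq:slow} we obtain $w(\xi(y))\le10/d$. The points $\xi(y)$ in question lie in an interval of length $2sd$, so the set of such $y$ has measure at most $20s$. The last bound is trivial for $s>\frac12$. The error of the cell is therefore at most
\[
\int_0^\infty\min\{1,20e^{-x}\}\,dx=1+\log20<4.
\]

\emph{All but five cells have total error at most $10$.} Let $y_0\in[0,l]$ be the mass of $w$ to the left of $\eta$. Discard the first cell, the last cell, and the at most three cells that meet $(y_0-1,y_0+1)$. The remaining cells form at most two intervals, one on each side of $y_0$. On each of them
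\[
\Gamma'(y)=\pm\frac{\psi(\xi(y))}{h(\xi(y))},\qquad\psi(x)=\frac1{w_0(x)\sinh|\eta-x|},
\]
with a fixed sign. Integrate $d\xi/dy=1/w(\xi)$ over the unit interval next to $y$ in the direction of $y_0$. By~\eqref{eq:slow}, this gives $|\eta-\xi(y)|\ge1/(5w_0(\xi(y)))$, and hence $\psi(\xi(y))\le5$. The function $\psi$ is log-convex on either side of $\eta$, so its variation on each of the two intervals is at most $10$. As $1/h\le2$ and $\operatorname{Var}(1/h)\le4$, the variation of $\Gamma'$ on each interval is at most $2\cdot10+5\cdot4=40$. By~\eqref{eq:mid}, the remaining cells contribute at most $2\cdot40/8=10$.

The total error is at most $5\cdot4+10=30$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Bec} B.~Beckermann, \emph{The condition number of real Vandermonde, Krylov and positive definite Hankel matrices}, Numer. Math., 85 (2000), pp.~553--577.
\bibitem{BG} B.~Beckermann and A.~Gryson, \emph{Extremal rational functions on symmetric discrete sets and superlinear convergence of the ADI method}, Constr. Approx., 32 (2010), pp.~393--428.
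\bibitem{BT} B.~Beckermann and A.~Townsend, \emph{On the singular values of matrices with displacement structure}, SIAM J. Matrix Anal. Appl., 38 (2017), pp.~1227--1248; arXiv:1609.09494.
\bibitem{BR} V.~S. Buyarov and E.~A. Rakhmanov, \emph{Families of equilibrium measures in an external field on the real axis}, Sb. Math., 190 (1999), pp.~791--802.
\bibitem{CKS} R.~Clou\^atre, B.~Klippenstein, and R.~M. Slevinsky, \emph{Lifting Sylvester equations: singular value decay for non-normal coefficients}, arXiv:2308.11533.
\bibitem{DS} P.~D. Dragnev and E.~B. Saff, \emph{Constrained energy problems with applications to orthogonal polynomials of a discrete variable}, J. Anal. Math., 72 (1997), pp.~223--259.
\bibitem{KMS} M.~Kapralov, C.~Musco, and K.~Sheth, \emph{Sublinear time low-rank approximation of Hankel matrices}, arXiv:2511.21418.
\bibitem{NIST} F.~W.~J. Olver, D.~W. Lozier, R.~F. Boisvert, and C.~W. Clark, eds., \emph{NIST Handbook of Mathematical Functions}, Cambridge University Press, 2010.
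\bibitem{Rak} E.~A. Rakhmanov, \emph{Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable}, Sb. Math., 187 (1996), pp.~1213--1228.
\bibitem{RTW} D.~Rubin, A.~Townsend, and H.~Wilber, \emph{Bounding Zolotarev numbers using Faber rational functions}, arXiv:1911.11882.
\bibitem{Tot} V.~Totik, \emph{Weighted Approximation with Varying Weight}, Lecture Notes in Math. 1569, Springer, 1994.
\bibitem{TWO} A.~Townsend, M.~Webb, and S.~Olver, \emph{Fast polynomial transforms based on Toeplitz and Hankel matrices}, Math. Comp., 87 (2018), pp.~1913--1934.
\bibitem{TW} A.~Townsend and H.~Wilber, \emph{On the singular values of matrices with high displacement rank}, arXiv:1712.05864.
\bibitem{Webb} M.~Webb, \emph{Low-rank approximation of analytic kernels}, arXiv:2509.14017.
\end{thebibliography}

\end{document}
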